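# Nearly Sharp Bounds for a Quantitative Doignon-Bell-Scarf Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $c(n,k)$ be the least number such that every system of linear inequalities in $\mathbb R^n$ with exactly $k$ integer solutions has a subsystem of at most $c(n,k)$ inequalities with the same integer solutions. Chestnut, Hildebrand, and Zenklusen proved that $c(n,k)\le k\,e^{-\Omega(\log^{1/7}k)}\,2^n$. We show that the best possible coefficient of $2^n$ is $k\,2^{-\sqrt{8\log_2k}}\sqrt{\log k}$, up to a power of $\log\log k$. For this we prove that $c(n,k)$ equals $n\,k^{(n-1)/(n+1)}$, up to a power of $\log n$, whenever $k\ge(2n)^{Cn}$. For all $n,k\ge1$ we also prove $c(n,k)\le4\cdot2^n+(2n)^C2^{7n/11}k^{(n-1)/(n+1)}$, where the constant $4$ is sharp.

## 1 Introduction

Helly's theorem says that when finitely many convex sets in $\mathbb R^n$ have no common point, at most $n+1$ of them are responsible. Doignon [9], Bell [7], and Scarf [17] found the analogue for integer points, in which $n+1$ becomes $2^n$. We study the quantitative version of Aliev et al. [1].

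**Definition 1.1.** For $n\ge1$ and $k\ge0$, let $c(n,k)$ be the least integer such that every finite system of linear inequalities in $\mathbb R^n$ with exactly $k$ integer solutions has a subsystem of at most $c(n,k)$ inequalities with the same integer solutions.

Aliev et al. proved $c(n,k)=O(k)2^n$ for $k\ge1$. The main theorem of Chestnut, Hildebrand, and Zenklusen [8] is the sublinear bound
$$c(n,k)\le k\,e^{-\Omega(\log^{1/7}k)}\,2^n.\tag{1}$$
Averkov, González Merino, Henze, Paschke, and Weltge [3, Theorem 4] proved, for $k\ge1$,
$$\big\lfloor (k/2n)^{\frac1{n+1}}\big\rfloor^{n-1}\le c(n,k)\le(3n)^{5n}k^{\frac{n-1}{n+1}}.\tag{2}$$
The bound (1) has the right order in $n$ for fixed $k$, and (2) has the right order in $k$ for fixed $n$. Question 2 of [3] asks how $c(n,k)$ behaves when both parameters vary, and in particular whether $c(n,k)=O(2^nk^{(n-1)/(n+1)})$.

Throughout, logarithms are to base 2. The constants in $O(\cdot)$ are absolute, and so is $C$, which may change between statements.

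### Our Contributions

For large $k$ we determine the dependence on the dimension up to a polylogarithmic factor. Theorems 3.8 and 4.1 give
$$\frac n{70}\,k^{\frac{n-1}{n+1}}\le c(n,k)\le Cn(\log2n)^C\,k^{\frac{n-1}{n+1}}\qquad\text{for }k\ge(2n)^{Cn}.$$
This leads to a nearly optimal form of (1). By Theorem 3.9 and Corollary 4.2, for $k\ge16$,
$$\frac1{100}\cdot\frac{k\sqrt{\log k}}{2^{\sqrt{8\log k}}}\ \le\ \sup_n\frac{c(n,k)}{2^n}\ \le\ (\log\log k)^C\cdot\frac{k\sqrt{\log k}}{2^{\sqrt{8\log k}}}.$$
For all $n,k\ge1$, Theorem 3.8 also gives
$$c(n,k)\le4\cdot2^n+(2n)^C2^{7n/11}k^{\frac{n-1}{n+1}},$$
which is stronger than the inequality asked for in [3]. Corollary 5.2 shows that the constant $4$ cannot be lowered and that $7/11$ cannot be lowered below $1/2$. We do not know the best exponent, nor whether the powers of $\log 2n$ and $\log\log k$ are needed.

The main work is a bound on the number of vertices of a lattice polytope. Most vertices are counted inside lattice flats of dimension about $\log n$, chosen by Minkowski's theorem so that the boundary curves little along them. The others are counted in small ellipsoids near the boundary. These ellipsoids play the role of the Macbeath regions used by Bárány and Larman [5]. Counting normals in the dual lattice goes back to Andrews [2] and Konyagin and Sevast'yanov [14], and the slicing of flat polytopes follows [3].

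Section 2 collects the tools. Sections 3 and 4 prove the upper and lower bounds. Section 5 finds the asymptotic value of $c(n,k)$ on an exponentially long range of $k$.

## 2 Lattice Polytopes and Ellipsoids

Let $g(n,j)$ be the largest number of vertices of a lattice polytope in $\mathbb R^n$, of any dimension, with exactly $j$ non-vertex lattice points.

**Theorem 2.1** ([3, Theorem 2]; see also [7, 8]). $c(n,k)=\max_{0\le j\le k}\big(g(n,j)+j-k\big)$.

**Definition 2.2.** Let $A_n$ be the least number such that every lattice polytope in $\mathbb R^n$ with $N\ge1$ lattice points has at most $A_nN^{(n-1)/(n+1)}$ vertices.

Each $A_n$ is finite, by Theorem 2.1, (2), and $c(n,0)=2^n$.

Write $B$ for the Euclidean unit ball, $K^\circ$ for the polar of $K$, and $\Lambda^*$ for the dual of a lattice $\Lambda\subset\mathbb R^n$. We use four standard facts.

- **(G1)** Every convex body has an affine image $K$ with centroid $0$ and $B\subseteq K\subseteq nB$ [12, Theorem 4.1]. The Blaschke–Santaló inequality [18] then gives $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le(\operatorname{vol}B)^2\le(2\pi e/n)^n$.
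- **(G2)** If $E$ is an ellipsoid centered at $0$ and $\max_{u\in E}p\cdot u\ge w$ for all nonzero $p\in\Lambda^*$, then $\frac nwE+\Lambda=\mathbb R^n$ [4]. In particular, $\frac nwE$ contains a fundamental domain of $\Lambda$.
- **(G3)** Let $\|u\|^2=u^TGu$ with $G$ positive definite, and let $1\le d\le n$. By Minkowski's second theorem [11], there are linearly independent $u_1,\dots,u_d\in\Lambda$ with $\prod_i\|u_i\|\le\big(n^n(\det\Lambda)^2\det G\big)^{d/(2n)}$.
- **(G4)** By the Minkowski–Hlawka theorem [11], in every dimension there is a lattice of determinant $\operatorname{vol}B$ whose nonzero vectors have length at least $1$.

Every convex body $P\subset\mathbb R^n$ has an $n$-self-concordant barrier $F$ [15, Theorem 2]. This is a $C^3$ function on the interior of $P$ with positive definite Hessian $H_x=\nabla^2F(x)$. Put $E_x=\{u:u^TH_xu\le1\}$. We need only the following properties [16, Sections 4.1–4.2].

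- **(F1)** $x+E_x\subseteq P$.
- **(F2)** If $y\in x+\epsilon E_x$ with $\epsilon<1$, then $(1-\epsilon)^2H_x\preceq H_y\preceq(1-\epsilon)^{-2}H_x$.
- **(F3)** $\nabla F(x)^TH_x^{-1}\nabla F(x)\le n$.
- **(F4)** If $x\pm u\in P$, then $u\in3nE_x$.

For (F4), apply [16, Theorem 4.2.5] to whichever of $\pm u$ has nonnegative inner product with $\nabla F(x)$.

## 3 Asymptotic Upper Bounds

### 3.1 Five vertices of the same parity

As in [8], we use the fact that the midpoint of two vertices of the same parity is a non-vertex lattice point. We treat all parity classes together, by an entropy calculation in the spirit of the sum-difference arguments of Katz and Tao [13].

**Proposition 3.1.** A lattice polytope in $\mathbb R^n$ with at most $k$ non-vertex lattice points has at most $4\cdot2^n+2^{7n/11}k$ vertices.

*Proof.* Let $m=\sum(|W|-4)$, summed over the parity classes $W$ of vertices with $|W|\ge5$. We must show $m\le2^{7n/11}k$, and may assume $m>0$.

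Choose $W$ with probability $(|W|-4)/m$. Then choose a uniformly random sequence $X_1,\dots,X_5$ of distinct points of $W$. Write $\mathbf H$ for entropy and put
$$h=\mathbf H(W)\le n,\qquad t=\mathbb E\log(|W|-4),\qquad z=\log k.$$
Then $h+t=\log m$. Each $X_i$ determines $W$. Given $W$ and any of the other points, $X_i$ has conditional entropy at least $t$.

Let $S_{ij}=X_i+X_j$, $D_{ij}=X_i-X_j$, and $u=\mathbf H(D_{12})$. For $i\ne j$ we have $\mathbf H(S_{ij})\le z$. Hence
$$u+z\ge\mathbf H(X_1,X_2)\ge h+2t,\tag{3}$$
and for $j=3,4,5$,
$$\mathbf H(S_{1j}\mid D_{12})=\mathbf H(S_{1j},S_{2j})-u\le2z-u.$$
So $Y=(D_{12},S_{13},S_{14},S_{15})$ has entropy at most $6z-2u$. Now $Y$ determines $(D_{34},D_{35})$, and
$$\mathbf H(Y\mid D_{34},D_{35})\ge\mathbf H(Y\mid X_3,X_4,X_5)=\mathbf H(X_1,X_2\mid X_3,X_4,X_5)\ge2t.$$
By symmetry, $\mathbf H(D_{12},D_{13})=\mathbf H(D_{34},D_{35})\le6z-2u-2t$. Since $(D_{12},D_{13},S_{13})$ determines $X_1,X_2,X_3$,
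$$h+3t\le\mathbf H(D_{12},D_{13})+\mathbf H(S_{13}\mid D_{12})\le8z-3u-2t.$$
With (3), this gives $4h+11t\le11z$. Therefore $\log m\le z+7n/11$. ∎

### 3.2 Regular vertices

In this subsection and the next, $n\ge2$ and $P$ is a lattice polytope with vertex set $V$ and $N=Q^{n+1}$ lattice points. We fix a parameter $\theta$ and assume
$$\theta\ge100n^3,\quad Q\ge\theta^{30},\quad P\cap\mathbb Z^n\text{ is not covered by }Q\text{ or fewer parallel hyperplanes.}\tag{4}$$

Put $P$ in the position (G1). Then $\mathbb Z^n$ becomes a translate $\Gamma$ of a lattice $\Lambda$, whose determinant we call $\Delta$. A nonzero $p\in\Lambda^*$ takes at most $2n|p|+1$ values on $P\cap\Gamma$, so
$$|p|\ge Q/(4n).\tag{5}$$
By (G2), $\Lambda$ has a fundamental domain in $\frac1{2n}B$. The union of its translates by $P\cap\Gamma$ contains $(1-\frac1{2n})P$ and lies in $(1+\frac1{2n})P$. Hence
$$\tfrac12\operatorname{vol}P\le N\Delta\le2\operatorname{vol}P.\tag{6}$$

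Let $\phi(x)=\min\{\lambda\ge0:x\in\lambda P\}$. A subgradient $\xi$ of $\phi$ at $x$ lies in $P^\circ\subseteq B$ and satisfies $\xi\cdot x=\phi(x)$. The subgradients are the same at all positive multiples of $x$. Put
$$\sigma=\theta^{20}/Q,\qquad s=\theta^2/Q.$$

**Definition 3.2.** For $v\in V$, let $\Xi_v$ be the convex hull of the subgradients of $\phi$ at points of $v+(\theta^{16}/Q)B$. The vertex $v$ is *regular* if both of the following hold.

1. $\Xi_v$ has diameter at most $\sigma$.
2. There is a convex body $D=-D\subseteq sB$ with $D+\Lambda=\mathbb R^n$ and $|\xi\cdot u|\le\sigma s$ for all $\xi\in\Xi_v$ and $u\in D$.

**Proposition 3.3.** For every integer $1\le d\le n-1$, the number of regular vertices is at most $O(d^3)\,A_{d+1}\,\theta^{60/(d+2)}\,n\,Q^{n-1}$.

*Proof.* Let $U$ be the set of regular vertices. Put $\eta=\theta^{30}/Q^2$, $R=\theta^{16}/(10Q)$, and $J=[1-\frac1n,1]$. By (4),
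$$\sigma s=\theta^{-8}\eta,\qquad n\eta\le s,\qquad2n^2\sqrt\eta\le\frac R{4n},\qquad R\le\frac1{20n}.$$

*Step 1: smoothing.* Take a smooth function $0\le\chi\le1$ that equals $1$ on $(1+\frac1n)RB$ and vanishes outside $(1+\frac2n)RB$. Then $\int\chi=O(\operatorname{vol}(RB))$. Let $\bar\phi=(\phi*\chi)/\int\chi$ and $\Psi(y)=\frac12\bar\phi(y)^2+\frac1{2n^2}|y|^2$. The function $\Psi$ is strictly convex, with Hessian
$$M_y=\bar\phi\,\nabla^2\bar\phi+\nabla\bar\phi\,\nabla\bar\phi^T+n^{-2}I.$$
Define $\rho(y)>0$ by $\rho(y)^{-2n}=2n^n\Delta^2\eta^{-n-1}\det M_y$.

Since $\frac1nB\subseteq P^\circ$, the map $\nabla\Psi$ sends $P^+=(1+\frac1n)P$ injectively into $4P^\circ$. Thus $\int_{P^+}\det M_y\,dy\le4^n\operatorname{vol}P^\circ$. By (G1) and (6), the average of $\rho^{-2n}$ over $P^+$ is at most $8(8\pi e)^n(\eta Q^2)^{-n-1}$. Jensen's inequality gives
$$\int_{P^+}\rho(y)^{-\frac{2d}{d+2}}\,dy\le O(1)\,(\eta Q^2)^{-\frac d{d+2}}\operatorname{vol}P.\tag{7}$$

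Let $U_{\lambda,y}=\lambda U\cap(y+RB)$. We will show that, for every $y$,
$$\int_J|U_{\lambda,y}|\,d\lambda\le O(d^3)A_{d+1}\frac\eta\Delta\operatorname{vol}(RB)\,\rho(y)^{-\frac{2d}{d+2}}.\tag{8}$$
The left side vanishes for $y\notin P^+$, and its integral over $y$ is $|U|\operatorname{vol}(RB)/n$. So (6)–(8) give
$$|U|\le O(d^3)A_{d+1}\,n\,\eta N(\eta Q^2)^{-\frac d{d+2}},$$
which is the proposition.

*Step 2: choosing a flat.* Fix $y$. We may assume that $\lambda_0v_0\in y+RB$ for some $v_0\in U$ and $\lambda_0\in J$. Take $\Xi=\Xi_{v_0}$ and $D$ from Definition 3.2.

On $y+2RB$ we have $\phi\ge\frac14$, and all subgradients lie in $\Xi$. In particular $\bar\xi=\nabla\bar\phi(y)\in\Xi$. For any $x,x'$ in this ball, $\phi(x')-\phi(x)=\xi\cdot(x'-x)$ for some $\xi\in\Xi$. All points at which we evaluate $\phi$ below lie in this ball.

Define
$$\|u\|^2=\eta^{-1}u^TM_yu+\eta^{-2}(\bar\xi\cdot u)^2.$$
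Since $M_y\succeq\bar\xi\bar\xi^T$, we have $\bar\xi^TM_y^{-1}\bar\xi\le1$. So this form has determinant at most $2\eta^{-n-1}\det M_y$. Take $u_1,\dots,u_d$ from (G3) and put
$$\Pi=\Big\{\sum_{i=1}^da_iu_i:\ a_i\in\mathbb Z,\ |a_i|\le1/\|u_i\|\Big\},\qquad w_i=\frac{d\,u_i}{\|u_i\|}.$$
Then $|\Pi|\ge\prod_i\|u_i\|^{-1}\ge\rho(y)^d$ and $\Pi\subseteq\operatorname{conv}\{\pm w_i\}$. Moreover,
$$|w_i|\le n^2\sqrt\eta,\qquad|\bar\xi\cdot w_i|\le d\eta,\qquad w_i^T\nabla^2\bar\phi(y)\,w_i\le4d^2\eta.\tag{9}$$
Let $\omega(x)=\sum_i\big(\phi(x+w_i)+\phi(x-w_i)-2\phi(x)\big)$. If $\xi_x$ is a subgradient at $x$, convexity gives
$$0\le\phi(x+b)-\phi(x)-\xi_x\cdot b\le\omega(x)\qquad\text{for }b\in\operatorname{conv}\{\pm w_i\}.\tag{10}$$

We also need a lattice vector that crosses the boundary. The lattice translates of $D$ cover the connected space $\mathbb R^n$, so $2D\cap\Lambda$ generates $\Lambda$. Also $\eta v_0+D$ contains a point of $\Lambda$. Hence there is $u_0\in\Lambda\cap(\eta v_0+3D)$ outside the span of $u_1,\dots,u_d$.

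We have $|u_0|\le4s$. For $\xi\in\Xi$ we have $|\xi\cdot v_0-1|\le n\sigma$, and so $|\xi\cdot u_0-\eta|\le4\sigma s=4\theta^{-8}\eta$. Therefore
$$|\phi(x+zu_0)-\phi(x)-z\eta|\le\eta\qquad\text{for }|z|\le\theta^6.\tag{11}$$
Note also that $|b+zu_0|\le R/(4n)$ for $b\in\Pi$ and $|z|\le\theta^6$.

*Step 3: counting in the flats.* Fix $\lambda\in J$ and let
$$X_\lambda=\big\{x\in\lambda\Gamma:\ |x-y|\le(1+\tfrac1{4n})R,\ |\phi(x)-\lambda|\le2\eta\big\}.$$
We count the triples $(x,b,z)\in X_\lambda\times\Pi\times\mathbb Z$ with $|z|\le\theta^6$ and $x+\lambda(b+zu_0)\in\lambda V$.

Let $v\in U_{\lambda,y}$ and $b\in\Pi$. By (9),
$$|\phi(v-\lambda b)-\lambda|\le d\eta+\sigma n^2\sqrt\eta\le\theta^6\eta/4.$$
Let $z$ be an integer nearest to $(\phi(v-\lambda b)-\lambda)/(\lambda\eta)$. Then $|z|\le\theta^6$, and $v-\lambda(b+zu_0)\in X_\lambda$ by (11). So there are at least $|\Pi|\,|U_{\lambda,y}|$ triples.

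Now fix $x\in X_\lambda$. By (10) and (11), every triple $(x,b,z)$ satisfies
$$|\xi_x\cdot b+z\eta|\le6\eta+2\omega(x).$$
In the coordinates $(a_1,\dots,a_d,z)$, this inequality and the bounds $|a_i|\le1/\|u_i\|$ define a convex set with at most $|\Pi|(13+4\omega(x)/\eta)$ integer points. The points that come from triples are in convex position, because $u_0,\dots,u_d$ are linearly independent. By Definition 2.2, there are at most $13A_{d+1}|\Pi|^{d/(d+2)}(1+\omega(x)/\eta)$ of them. Hence
$$|U_{\lambda,y}|\le13A_{d+1}\,\rho(y)^{-\frac{2d}{d+2}}\sum_{x\in X_\lambda}\Big(1+\frac{\omega(x)}\eta\Big).\tag{12}$$

*Step 4: averaging.* Let $D_0\subseteq D$ be a fundamental domain of $\Lambda$. The sets $x+\lambda D_0$ with $x\in X_\lambda$ are disjoint, have volume at least $\Delta/4$, and lie in $B'=y+(1+\frac1{2n})RB$. On $x+\lambda D_0$, the function $\phi$ is within $3\eta$ of $\lambda$, and $\omega$ is within $4d\sigma s\le\eta$ of $\omega(x)$. So the sum in (12) is at most
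$$\frac8\Delta\int_{B'\cap\{|\phi-\lambda|\le3\eta\}}\Big(1+\frac\omega\eta\Big).$$
The integral of this expression over $\lambda$ is at most $\frac{48}\Delta\int_{B'}(\eta+\omega)$.

In the sense of distributions, the $i$-th term of $\omega$ equals $\int_{-1}^1(1-|t|)\,\partial_{w_i}^2\phi(\,\cdot+tw_i)\,dt$, and $\partial_{w_i}^2\phi$ is a nonnegative measure. The function $\chi(y-\cdot)$ equals $1$ on $B'+tw_i$ for $|t|\le1$. Using (9), we get
$$\int_{B'}\omega\le\Big(\int\chi\Big)\sum_iw_i^T\nabla^2\bar\phi(y)\,w_i=O(d^3)\,\eta\operatorname{vol}(RB).$$
As $\operatorname{vol}B'=O(\operatorname{vol}(RB))$, this proves (8). ∎

### 3.3 Irregular vertices

Let $F$ be the barrier of $P$ and let $\mu_1(y)\ge\mu_2(y)\ge\cdots$ be the eigenvalues of $H_y$. We work at scales $\delta$ with $\delta_0:=\theta^{36}/Q^2\le\delta\le Q^{-1/2}$. At scale $\delta$, put
$$\tau=(\delta Q^2)^{1/36},\qquad\tilde H_y=H_y+\frac{\tau^2}\delta I,\qquad\Sigma_\delta=\{y:1-2\delta\le\phi(y)\le1-\delta/2\}.$$
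Then $\theta\le\tau\le\delta^{-1/2}$ and $\operatorname{vol}\Sigma_\delta\le2n\delta\operatorname{vol}P$. By (F1) and convexity, $x+\frac12E_x\subseteq\Sigma_\delta$ whenever $\phi(x)=1-\delta$.

The distance from $y\in\Sigma_\delta$ to the boundary of $P$ is between $\delta/2$ and $2n\delta$. So (F1), (F4), and (F3) give
$$\frac1{2n\delta}\le\sqrt{\mu_1(y)}\le\frac{6n}\delta,\qquad|\nabla F(y)|\le\frac{6n^2}\delta.\tag{13}$$

**Lemma 3.4.** Let $\delta=\delta_0$, $v\in V$, and $x=(1-\delta)v$. If $\mu_2(x)\le\theta^2/\delta$ and $p^T\tilde H_x^{-1}p\ge\theta^{32}$ for all nonzero $p\in\Lambda^*$, then $v$ is regular.

*Proof.* Let $\xi$ be a subgradient of $\phi$ at a point $z\in x+\frac12E_x$. Since $z+\frac12E_x\subseteq P$ and $\xi\cdot z=\phi(z)\ge1-2\delta$, we have
$$|\xi\cdot u|\le4\delta\quad(u\in E_x),\qquad1-4\delta\le\xi\cdot x\le1.$$
Let $f$ be a unit eigenvector for $\mu_1(x)$. Then $E_x$ contains $(\sqrt\delta/\theta)(B\cap f^\perp)$, so the component of $\xi$ in $f^\perp$ has length at most $4\theta\sqrt\delta$. As $|\xi|\le1$ and $|x|\le n$, it follows that $|f\cdot x|\ge\frac12$. Any two such subgradients therefore differ by at most
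$$8\theta\sqrt\delta+2(4\delta+8n\theta\sqrt\delta)\le\theta^2\sqrt\delta=\sigma.$$

Let $|a|\le\theta^{16}/Q=\sqrt\delta/\theta^2$. Write $(1-\delta)a=\beta x+a'$ with $a'\perp f$. Then $|\beta|\le2|a|$ and $|a'|\le3n|a|$. So $v+a$ is a positive multiple of $x+a'/(1+\beta)\in x+\frac12E_x$. Thus the estimates above hold on all of $\Xi_v$.

Finally, let $D=n\theta^{-16}\{u:u^T\tilde H_xu\le1\}$. By (G2), $D+\Lambda=\mathbb R^n$. Also $D\subseteq(n\theta/Q)B\subseteq sB$, and $|\xi\cdot u|\le4n\theta^{-16}\delta\le\sigma s$ for $u\in D$. ∎

Let $\Omega_\delta$ be the set of $y\in\Sigma_\delta$ such that $\mu_2(y)\ge\tau^2/(2\delta)$, or $p^T\tilde H_y^{-1}p\le2\tau^{32}$ for some nonzero $p\in\Lambda^*$.

**Lemma 3.5.** $\displaystyle\int_{\Omega_\delta}(\det H_y)^{\frac1{n+1}}\,dy\le n^{O(1)}\tau^{-1/6}(\operatorname{vol}P)^{\frac n{n+1}}$.

*Proof.* The map $\nabla F$ is injective with Jacobian $\det H_y$. For measurable $\Omega\subseteq\Sigma_\delta$, Hölder's inequality gives
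$$\int_\Omega(\det H_y)^{\frac1{n+1}}\,dy\le\Big(\frac{\operatorname{vol}\Omega}\delta\Big)^{\frac n{n+1}}\operatorname{vol}\big(\delta\nabla F(\Omega)\big)^{\frac1{n+1}}.\tag{14}$$

Let $\Omega'$ be the part of $\Omega_\delta$ where $\mu_2\ge\tau^2/(2\delta)$, and put $\kappa=\delta/(6n^3)$. By (13), the injective map $y\mapsto y+\kappa\nabla F(y)$ sends $\Omega'$ into $(1+\frac1n)P$. Its Jacobian there is at least $\kappa^2\mu_1\mu_2\ge n^{-O(1)}\tau^2/\delta$. So $\operatorname{vol}\Omega'\le n^{O(1)}\delta\tau^{-2}\operatorname{vol}P$. Since $\delta\nabla F(\Omega')\subseteq6n^2B$, (14) gives the required bound on $\Omega'$.

Now let $y\in\Omega_\delta\setminus\Omega'$, and take $p$ as in the definition of $\Omega_\delta$. The two largest eigenvalues of $\tilde H_y^{1/2}$ are at most $7n/\delta$ and $2\tau/\sqrt\delta=2Q\tau^{-17}$. The vectors $p$ and $\nabla F(y)$ are the images under $\tilde H_y^{1/2}$ of vectors of lengths at most $2\tau^{16}$ and $\sqrt n$. This bounds both $|p|$ and the area of the parallelogram spanned by $p$ and $\nabla F(y)$. With $L=28n^2$, the point $\zeta=\delta\nabla F(y)$ therefore satisfies
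$$|\zeta|\le L,\qquad|p|\le LQ^2,\qquad\operatorname{dist}(\zeta,\mathbb Rp)\le\frac{LQ}{\tau|p|}.\tag{15}$$

For $r=2^iQ/(4n)\le2LQ^2$ with $i\ge1$, let $Z_r$ be the set of $\zeta$ satisfying (15) for some $p\in\Lambda^*$ with $r/2\le|p|<r$. By (5), these sets cover $\delta\nabla F(\Omega_\delta\setminus\Omega')$. Each $p$ contributes a tube of volume at most $n^{O(n)}(Q/(\tau r))^{n-1}$.

If $\Lambda^*\cap rB$ spans $\mathbb R^n$, then $\Lambda^*$ has a fundamental domain in $nrB$. By (6),
$$|\Lambda^*\cap rB|\le\Delta\operatorname{vol}((n+1)rB)\le n^{O(n)}r^n/Q^{n+1}.$$
Hence $\operatorname{vol}Z_r\le n^{O(n)}\tau^{1-n}r/Q^2$.

Otherwise $\Lambda^*\cap rB$ lies in a hyperplane. By (5) it has at most $n^{O(n)}(r/Q)^{n-1}$ points, so $\operatorname{vol}Z_r\le n^{O(n)}\tau^{1-n}$. Moreover, $Z_r$ lies within $2LQ/r$ of that hyperplane, so $\operatorname{vol}Z_r\le n^{O(n)}Q/r$. The geometric mean of these two bounds is $n^{O(n)}\tau^{(1-n)/2}(Q/r)^{1/2}$.

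In both cases the sum over $r$ is geometric, and we obtain $\sum_r\operatorname{vol}Z_r\le n^{O(n)}\tau^{(1-n)/2}$. Since $\frac{n-1}{2(n+1)}\ge\frac16$, (14) completes the proof. ∎

**Proposition 3.6.** At most $n^{O(1)}\theta^{-1/6}A_nQ^{n-1}$ vertices are not regular.

*Proof.* Put $\epsilon=1/(4n)$ and $w(x)=\min\{(p^TH_x^{-1}p)^{1/2}:0\ne p\in\Lambda^*\}$. For $v\in V$ and $0<\delta\le1$,
$$w((1-\delta)v)\ge\frac{\delta Q}{12n^2},\qquad w((1-\delta)v)\le6n\,w((1-\delta/2)v).\tag{16}$$
Indeed, let $x=(1-\delta)v$. The first inequality follows from $x+\delta B\subseteq P$, (F4), and (5). The second follows from $\frac12(x+v)+\frac12E_x\subseteq P$ and (F4).

Assign to each irregular vertex $v$ the least scale $\delta=2^j\delta_0$, $j\ge0$, for which $x_v=(1-\delta)v$ satisfies $w(x_v)\ge32n^3$. By (16), $\delta\le\max\{\delta_0,768n^5/Q\}\le Q^{-1/2}$.

At this scale, either $\mu_2(x_v)>\tau^2/\delta$, or $p^T\tilde H_{x_v}^{-1}p<\tau^{32}$ for some nonzero $p\in\Lambda^*$. For $j=0$ this is Lemma 3.4. For $j\ge1$ it holds because (16) gives $w(x_v)\le192n^4$. By (F2), it follows that $x_v+\epsilon E_{x_v}\subseteq\Omega_\delta$.

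Let $V_\delta$ be the set of vertices assigned to $\delta$. Suppose that $y\in x_v+\epsilon E_{x_v}$ for some $v\in V_\delta$, and put $m_y=\operatorname{vol}(\epsilon E_y)/\Delta$. By (F2), every such $x_v$ lies in $y+\frac\epsilon{1-\epsilon}E_y$, the volumes of $E_{x_v}$ and $E_y$ agree up to a constant factor, and $w(y)\ge16n^3$.

By (G2), $\epsilon^2E_y$ contains a fundamental domain of $(1-\delta)\Lambda$. Comparing volumes shows that $y+\frac\epsilon{1-\epsilon}E_y$ contains $O(m_y)$ points of $(1-\delta)\Gamma$. The points $x_v$ are in convex position, so $y$ lies in at most $O(A_n)\,m_y^{(n-1)/(n+1)}$ of the ellipsoids $x_v+\epsilon E_{x_v}$. Therefore
$$|V_\delta|=\sum_{v\in V_\delta}\int_{x_v+\epsilon E_{x_v}}\frac{dy}{\operatorname{vol}(\epsilon E_{x_v})}\le\frac{O(A_n)}\Delta\int_{\Omega_\delta}m_y^{-\frac2{n+1}}\,dy\le n^{O(1)}A_n\Delta^{-\frac{n-1}{n+1}}\int_{\Omega_\delta}(\det H_y)^{\frac1{n+1}}\,dy.$$
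By Lemma 3.5, (6), and $\operatorname{vol}P\le(2n)^n$, this is at most $n^{O(1)}\tau^{-1/6}A_nQ^{n-1}$. Now sum over $j$, using $\tau=2^{j/36}\theta$. ∎

### 3.4 Combining the estimates

**Theorem 3.7.** A lattice polytope in $\mathbb R^n$ with $Q^{n+1}\ge1$ lattice points has at most
$$Cn(\log2n)^C\,Q^{n-1}+(2n)^C\,Q^{n-2}$$
vertices. In particular, $A_n\le(2n)^{O(1)}$.

*Proof.* For $n\le2$ this holds because $A_1$ and $A_2$ are finite. Let $n\ge3$, and let $V$ be the vertex set. Given $\theta\ge100n^3$, one of three cases occurs.

1. The lattice points lie in $j\le Q$ parallel hyperplanes, with $N_i\ge1$ of them in the $i$-th. Bounds from dimension $n-1$ apply to each slice. For $0\le\beta\le1$, concavity gives
$$\sum_iN_i^\beta\le j^{1-\beta}Q^{(n+1)\beta}\le Q^{1+n\beta}.\tag{17}$$
2. $Q<\theta^{30}$. Then $|V|\le Q^{n+1}\le\theta^{90}Q^{n-2}$.
3. Assumption (4) holds, so Propositions 3.3 and 3.6 apply.

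First choose $\theta=n^{O(1)}$ so that the bound in Proposition 3.6 is at most $\frac12A_nQ^{n-1}$. Use Proposition 3.3 with $d=1$, and (17) with $\beta=(n-2)/n$. The three cases give
$$A_n\le\max\big\{A_{n-1},\ \theta^{90},\ \tfrac12A_n+O(n\theta^{20})\big\}.$$
As $A_n$ is finite, $A_n\le\max\{A_{n-1},n^{O(1)}\}$. By induction, $A_n\le n^{O(1)}$.

Now choose a larger $\theta=n^{O(1)}$, so that the bound in Proposition 3.6 is at most $Q^{n-1}$. Use Proposition 3.3 with $d=\lfloor\log n\rfloor$. Then $\theta^{60/(d+2)}=O(1)$ and $d^3A_{d+1}\le(\log2n)^{O(1)}$. This proves the theorem in cases 2 and 3, with an absolute constant $C$. Case 1 follows with the same $C$ by induction on $n$, using (17) with $\beta=(n-2)/n$ and $\beta=(n-3)/n$. ∎

**Theorem 3.8.** Let $n,k\ge1$.

(a) If $k\ge(2n)^{Cn}$, then $c(n,k)\le Cn(\log2n)^C\,k^{\frac{n-1}{n+1}}$.

(b) In all cases, $c(n,k)\le4\cdot2^n+(2n)^C\,2^{7n/11}\,k^{\frac{n-1}{n+1}}$.

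*Proof.* Since $c(1,k)=2$, let $n\ge2$. By Theorem 2.1, it suffices to bound the number $v$ of vertices of a lattice polytope with $N\le v+k$ lattice points.

(a) If $N>2k$, then $N/2<v\le A_nN^{1-2/(n+1)}$. This gives $N<(2A_n)^{(n+1)/2}\le k$ for large $C$, a contradiction. So $N\le2k$. The bound in Theorem 3.7 increases with $Q$, so we may evaluate it at $Q=(2k)^{1/(n+1)}$. For large $C$, its second term is then at most $Q^{n-1}$.

(b) If $k\le2^{n+1}$, then $k\le4k^{(n-1)/(n+1)}$, and Proposition 3.1 suffices. Otherwise that proposition gives $N\le4\cdot2^{7n/11}k$, and we use $v\le A_nN^{(n-1)/(n+1)}$. ∎

We can now improve (1).

**Theorem 3.9.** For all $n\ge1$ and $k\ge16$,
$$c(n,k)\le\frac{k\sqrt{\log k}\,(\log\log k)^C}{2^{\sqrt{8\log k}}}\cdot2^n.$$

*Proof.* Put $\ell=\sqrt{8\log k}$, and note that $k2^{-\ell}\ge\frac14$. Theorem 2.1 and Proposition 3.1 give $2^{-n}c(n,k)\le4+2^{-4n/11}k$. This settles the case $n\ge3\ell$, and also any bounded range of $k$.

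If $n<3\ell$ and $k$ is large, then Theorem 3.8(a) applies. By the inequality of arithmetic and geometric means,
$$2^{-n}k^{-\frac2{n+1}}=2\cdot2^{-(n+1)-\frac{2\log k}{n+1}}\le2\cdot2^{-\ell}.$$
The theorem follows, since $n=O(\sqrt{\log k})$. ∎

## 4 Asymptotic Lower Bounds

The lower bound in (2) comes from the region between two paraboloids over a cube. We gain a factor of order $n^2$ by replacing the cube with a ball and the base lattice with a dense one. The choice of dimension in Corollary 4.2 is that of Behrend [6]. Elkin [10] obtained a related gain from lattice points near a sphere.

**Theorem 4.1.** For all $n,k\ge1$, we have $c(n,k)\ge\frac n{70}\,k^{\frac{n-1}{n+1}}$.

*Proof.* We may assume $n\ge2$. Put $r=((n+1)k/16)^{1/(n+1)}$ and $\beta=r^{n-1}$. Since $(n+1)^{2/(n+1)}<2.1$, it suffices to prove $c(n,k)\ge\beta/2$. This is trivial if $\beta<1$, so let $\beta\ge1$.

Let $\Gamma$ be a uniformly random translate of the lattice (G4) in $\mathbb R^{n-1}$. Put $Y=\Gamma\cap rB$ and $f(x)=r^2-|x|^2$. Then
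$$\mathbb E|Y|=\beta,\qquad\mathbb E\sum_{x\in Y}f(x)=\frac{2r^{n+1}}{n+1}=\frac k8.$$
Fix a translate with $\sum_{x\in Y}(1-4\beta f(x)/k)\ge\beta/2$. Then $|Y|\ge\beta/2$, and the mean of $f$ on $Y$ is at most $k/(4\beta)$.

Order $Y$ by a generic linear functional, and cut it into consecutive runs with sizes between $\lceil\beta/2\rceil$ and $2\lceil\beta/2\rceil-1\le2\beta$. On some run $X$ the mean of $f$ is at most $k/(4\beta)$. Thus $2\sum_Xf\le k$. Also $\operatorname{conv}(X)\cap\Gamma=X$.

For an integer $t\ge1$, let
$$S=\{(x,z)\in X\times\mathbb Z:\ -t-f(x)\le z\le f(x)\}.$$
This is the intersection of $\Gamma\times\mathbb Z$ with a convex set. If $x\in X$ and $(x',z')\in S$ with $x'\ne x$, then $|x-x'|\ge1$, so
$$z'+2x\cdot x'\le r^2+|x|^2-|x-x'|^2<\lfloor f(x)\rfloor+2|x|^2.$$
Hence the top point of each column of $S$ is a vertex of $\operatorname{conv}S$. By symmetry, so is the bottom point.

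There are thus $2|X|$ vertices and $j=2\sum_X\lfloor f\rfloor+(t-1)|X|$ other points. Take $t$ maximal with $j\le k$. Then $k-j<|X|$, and Theorem 2.1 gives $c(n,k)\ge2|X|+j-k>|X|\ge\beta/2$. ∎

**Corollary 4.2.** For every $k\ge16$ there is an $n$ with
$$c(n,k)\ge\frac1{100}\cdot\frac{k\sqrt{\log k}}{2^{\sqrt{8\log k}}}\cdot2^n.$$

*Proof.* Take $n=\lceil\sqrt{2\log k}\,\rceil-1$. Then $n\ge\frac12\sqrt{2\log k}$ and $n+\frac{2\log k}{n+1}\le\sqrt{8\log k}$. Apply Theorem 4.1. ∎

## 5 A Plateau of $c(n,k)$ in $k$

Let $T_m=\{0,1\}^m\setminus\{0\}$. The polytope $K_m=\operatorname{conv}(T_m\cup-T_m)$ has vertex set $T_m\cup-T_m$, and its only other lattice point is $0$ [8, Section 4]. We combine several copies of this example by means of a binary code.

**Proposition 5.1.** Let $\mathcal C\subseteq\{\pm1\}^b$ be a set in which any two distinct words agree in at most $a\le b$ positions. If $n\ge b$ and $k\ge\binom ba2^{a\lceil n/b\rceil}$, then
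$$c(n,k)\ge|\mathcal C|\,2^n\big(1-b\,2^{-\lfloor n/b\rfloor}\big)-k.$$

*Proof.* Split the coordinates into $b$ blocks of sizes $n_i\in\{\lfloor n/b\rfloor,\lceil n/b\rceil\}$, and let
$$V=\{(\epsilon_1x_1,\dots,\epsilon_bx_b):\ \epsilon\in\mathcal C,\ x_i\in T_{n_i}\}.$$
These $|\mathcal C|\prod_i(2^{n_i}-1)$ points are vertices of $\prod_iK_{n_i}$, so they are in convex position.

Write a lattice point $z\in\operatorname{conv}V$ as a convex combination of points of $V$ with positive weights. A nonzero block of $z$ is a vertex of $K_{n_i}$, so all the points used agree on that block. If more than $a$ blocks of $z$ are nonzero, all these points come from one word $\epsilon$. They are then vertices of one unit cube, which forces $z\in V$.

Thus $\operatorname{conv}V$ has at most $\binom ba2^{a\lceil n/b\rceil}$ non-vertex lattice points. Apply Theorem 2.1. ∎

**Corollary 5.2.**

(a) If $n\to\infty$, $k\ge5\cdot2^{n/3}$, and $k=o(2^{4n/11})$, then $c(n,k)=(4+o(1))2^n$. In particular, the constant $4$ in Theorem 3.8(b) is sharp.

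(b) No bound $c(n,k)\le C2^n+(2n)^C2^{\gamma n}k$ with $\gamma<1/2$ holds for all $n,k\ge1$.

*Proof.* (a) The upper bound follows from Proposition 3.1 and Theorem 2.1. For the lower bound, use Proposition 5.1 with $b=3$, $a=1$, and the four words satisfying $\epsilon_1\epsilon_2\epsilon_3=1$. At $k=\lceil5\cdot2^{n/3}\rceil$, the second term in Theorem 3.8(b) is $o(2^n)$, so $4$ cannot be lowered.

(b) Let $b>C$ be a power of two with $b\ge2$. Let $\mathcal C$ consist of the rows of a Hadamard matrix of order $b$, so that $a=b/2$. Proposition 5.1 gives $c(n,k)\ge(b-o(1))2^n$ for some $k$ that is at most a constant, depending on $b$, times $2^{n/2}$. For this $k$, the proposed bound is $(C+o(1))2^n$. ∎

## References

1. I. Aliev, R. Bassett, J. A. De Loera, Q. Louveaux. A quantitative Doignon-Bell-Scarf theorem. *Combinatorica* 37 (2017).
2. G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.* 106 (1963).
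3. G. Averkov, B. González Merino, M. Henze, I. Paschke, S. Weltge. Tight bounds on discrete quantitative Helly numbers. arXiv:1602.07839; *Adv. in Appl. Math.* 89 (2017).
4. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296 (1993).
5. I. Bárány, D. G. Larman. The convex hull of the integer points in a large ball. *Math. Ann.* 312 (1998).
6. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32 (1946).
7. D. E. Bell. A theorem concerning the integer lattice. *Stud. Appl. Math.* 56 (1977).
8. S. R. Chestnut, R. Hildebrand, R. Zenklusen. Sublinear bounds for a quantitative Doignon-Bell-Scarf theorem. arXiv:1512.07126.
9. J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.* 3 (1973).
10. M. Elkin. An improved construction of progression-free sets. *Israel J. Math.* 184 (2011).
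11. P. M. Gruber, C. G. Lekkerkerker. *Geometry of Numbers*, 2nd ed. North-Holland, 1987.
12. R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13 (1995).
13. N. H. Katz, T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.* 6 (1999).
14. S. V. Konyagin, K. A. Sevast'yanov. A bound, in terms of its volume, for the number of vertices of a convex polyhedron when the vertices have integer coordinates. *Funct. Anal. Appl.* 18 (1984).
15. Y. T. Lee, M.-C. Yue. Universal barrier is $n$-self-concordant. arXiv:1809.03011; *Math. Oper. Res.* 46 (2021).
16. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
17. H. E. Scarf. An observation on the structure of production sets with indivisibilities. *Proc. Natl. Acad. Sci. USA* 74 (1977).
18. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
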